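\documentclass[conference]{IEEEtran}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{On the Set of Orders for Which an $\alpha$-Relative Entropy Projection Exists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projections in the sense of $\alpha$-relative entropy are known to exist on convex sets of densities that are closed in $L^\alpha$. This paper determines what remains of that theorem for $\alpha<1$ when the set is closed only in total variation. On a finite measure space, with a prior density bounded away from zero and infinity, the orders $\alpha\in(0,1)$ at which the projection exists form a $G_\delta$ set, and every $G_\delta$ set occurs. Such irregularity is already present for the family of densities on $[-1,1]$ with mean zero. As the prior ranges over the positive $\gamma$-H\"older densities, $0<\gamma<1$, the sets that occur for this family are exactly the $G_\delta$ sets containing $(a,1)$ for some $a<1-\gamma$. For R\'enyi entropy maximization on $[0,1]$, one bounded moment constraint always yields an interval of orders, whereas two yield exactly the $G_\delta$ sets containing some interval $(a,1)$.
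\end{abstract}

\section{Introduction}

Minimization of relative entropy over a convex set is a standard way of updating a prior probability measure in the light of constraints. Csisz\'ar \cite{Csi75} showed that the minimum, if finite, is attained whenever the set is closed in total variation. This hypothesis is easy to verify. It holds for every set defined by the expectations of bounded functions.

The $\alpha$-relative entropy $I_\alpha$ is a one-parameter extension of relative entropy that measures the cost of mismatch in compression and in guessing (Blumer and McEliece \cite{BM}, Sundaresan \cite{Sun}). When the prior is uniform, minimizing $I_\alpha$ amounts to maximizing the R\'enyi or Tsallis entropy of order $\alpha$. Kumar and Sundaresan \cite[Th.~4]{KS11}, \cite[Th.~8]{KS15} proved that a minimizer, called the $I_\alpha$-projection, exists on convex sets of densities that are closed in $L^\alpha$. On a finite measure space, their theorem covers variation-closed sets when $\alpha>1$. When $\alpha<1$ it does not cover even a constraint on the mean, because a tall narrow spike can carry a fixed mass and yet be small in $L^\alpha$.

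It is well known that entropy minimizers can fail to exist. Tops{\o}e \cite{Top} and Csisz\'ar \cite{Csi84} studied the limit of minimizing sequences as a substitute, and L\'eonard \cite{Leo} examined the role of the closure hypothesis when the constraints are unbounded. The work closest to ours is that of Borwein and Lewis \cite{BL}. For entropies without superlinear growth, such as Burg's, they showed that the optimum may acquire a singular part, and they gave integrability conditions that exclude this. Csisz\'ar and Mat\'u\v{s} \cite{CM} developed the duality theory for general convex integrands.

These works treat one entropy at a time. In applications, however, the order $\alpha$ is a parameter to be fitted, and one would like to know which orders are available for given constraints. The familiar results involve a threshold. For instance, the R\'enyi entropy maximizer under a covariance constraint on $\mathbb R^n$ exists for $\alpha>n/(n+2)$; see Johnson and Vignat \cite{JV}. One might therefore hope to extend the theorem of \cite{KS11} to variation-closed sets in a weakened form, with existence above a critical order and nonexistence below it.

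Our first purpose is to show that there is no such extension, and to identify what is true in its place. Consider the densities on $[-1,1]$ with mean zero and a positive $\gamma$-H\"older prior density. We show that the set of orders at which the projection exists is a countable intersection of open sets (a $G_\delta$ set), that it contains all orders above some $a<1-\gamma$, and that it is subject to no other restriction. For example, there is a H\"older prior whose projection exists, for $\alpha\le 0.99$, precisely when $\alpha$ is irrational.

Our second purpose is to answer the same question for the uniform prior on $[0,1]$, that is, for R\'enyi entropy maximization. Here one bounded constraint does give a threshold, but two continuous constraints give every behavior that finitely many bounded constraints can give. We prove more, by characterizing the mass lost by maximizing sequences as a function of $\alpha$. We know of no earlier example in which the set of good orders fails to be an interval.

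Section \ref{sec:proj} contains the definitions, the result on the mean constraint, and a companion example for $\alpha>1$ on a countable alphabet. Section \ref{sec:renyi} deals with R\'enyi entropy maximization, and Section \ref{sec:sum} is a summary. The construction with two constraints is in the Appendix.

\section{Existence of $I_\alpha$-projections}
\label{sec:proj}

Let $\mu$ be a $\sigma$-finite measure and let $\alpha>0$, $\alpha\ne1$. For probability measures $P,R$ with $\mu$-densities $p,r\in L^\alpha(\mu)$,
\begin{align*}
I_\alpha(P,R)={}&\frac{\alpha}{1-\alpha}\log\int p\,r^{\alpha-1}d\mu\\
&-\frac1{1-\alpha}\log\int p^\alpha d\mu+\log\int r^\alpha d\mu .
\end{align*}
Multiplying $p$ or $r$ by a positive constant does not change this expression, so we shall not always normalize $r$.

Let $E$ be a convex set of probability measures dominated by $\mu$. Write $\mathcal E$ for the set of their densities and $\mathcal E^+=\{cp:c\ge0,\ p\in\mathcal E\}$. We call $E$ variation-closed if $\mathcal E$ is closed in $L^1(\mu)$.

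\begin{definition}
An $I_\alpha$-projection of $R$ on $E$ is a minimizer of $I_\alpha(\cdot,R)$ over $E$ with finite value. The \emph{existence set} $S(E,R)$ consists of those $\alpha\in(0,1)$ for which there is one. $\hfill\IEEEQEDopen$
\end{definition}

It is convenient to work with the functional
\[
F_\alpha(p)=\operatorname{sgn}(1-\alpha)\int\Big(p\,r^{\alpha-1}-\frac{p^\alpha}{\alpha}\Big)d\mu .
\]
A direct computation gives
\[
\min_{c\ge0}F_\alpha(cp)=-\frac{|1-\alpha|}{\alpha}\,e^{-I_\alpha(P,R)}\int r^\alpha d\mu .
\]
Hence, if $I_\alpha(\cdot,R)$ is finite somewhere on $E$, a projection exists if and only if $F_\alpha$ attains its infimum on $\mathcal E^+$.

We begin with a restriction on existence sets. Its first part is the usual argument for generalized minimizers \cite{Top}, \cite{Csi84}, \cite{CM}.

\begin{lemma}
\label{lem:gdelta}
Let $\mu$ be finite, let $r$ be bounded away from $0$ and $\infty$, and let $E$ be nonempty, convex and variation-closed. For $0<\alpha<1$ put $\mathcal E_\alpha=\{p\in\mathcal E^+:\int p\,r^{\alpha-1}d\mu=1\}$.

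1) All maximizing sequences for $\int p^\alpha d\mu$ on $\mathcal E_\alpha$ converge in measure to the same function $q_\alpha$, and the supremum equals $\int q_\alpha^\alpha d\mu$.

2) The \emph{retained mass} $m(\alpha):=\int q_\alpha r^{\alpha-1}d\mu$ lies in $(0,1]$ and is lower semicontinuous in $\alpha$.

3) $S(E,R)=\{\alpha:m(\alpha)=1\}$, and this is a $G_\delta$ set. $\hfill\IEEEQEDopen$
\end{lemma}

\begin{IEEEproof}
The set $\mathcal E_\alpha$ is convex, closed and bounded in $L^1(\mu)$. Suppose two of its members differ by at least $\epsilon$ on a set of measure at least $\epsilon$. By Markov's inequality, both are bounded by a constant depending on $\epsilon$ on a subset of measure at least $\epsilon/2$. By strict concavity, the objective at their midpoint exceeds the average of its two values by a fixed positive amount. Maximizing sequences are therefore Cauchy in measure, and interlacing two of them shows that the limit is common. The functions $p^\alpha$ are bounded in $L^{1/\alpha}(\mu)$, hence uniformly integrable. This proves 1). In particular $q_\alpha\neq0$, and Fatou's lemma gives $m\le1$.

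Let $\alpha_j\to\alpha\in(0,1)$. Rescaling maps $\mathcal E_{\alpha_j}$ onto $\mathcal E_\alpha$, with factors that tend to $1$ uniformly. Also $|u^{\alpha_j}-u^\alpha|\le C|\alpha_j-\alpha|(1+u)$ for $u\ge0$. Choose $p_j\in\mathcal E_{\alpha_j}$ that is optimal to within $1/j$ and is within $1/j$ of $q_{\alpha_j}$ in a metric for convergence in measure. After rescaling, $(p_j)$ is a maximizing sequence for the order $\alpha$. Thus $q_{\alpha_j}\to q_\alpha$ in measure, and Fatou's lemma completes 2).

A projection exists exactly when the supremum in 1) is attained. A maximizer must equal $q_\alpha$, so that $m(\alpha)=1$. Conversely, if $m(\alpha)=1$, Scheff\'e's lemma shows that maximizing sequences converge in $L^1(\mu)$, and so $q_\alpha\in\mathcal E_\alpha$. Finally, $\{m=1\}$ is the intersection of the open sets $\{m>1-1/k\}$.
\end{IEEEproof}

Now let $\mu$ be Lebesgue measure on $[-1,1]$, and let
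\[
E_0=\Big\{P\ll\mu:\int x\,dP=0\Big\}.
\]
Let $r$ be continuous and positive. The projection of $R$ on $E_0$ exists for every $\alpha\ge1$, by \cite{Csi75} and \cite{KS11}. For $\alpha<1$ we use the parameter $\beta=1/(1-\alpha)$. For $\beta\ge1$ define
\begin{align}
\lambda_\beta&=\Big(\max_{0\le x\le1}x\,r(x)^{1/\beta}\Big)^{-1},\nonumber\\
W(\beta)&=\int_{-1}^1x\,\big(r(x)^{-1/\beta}-\lambda_\beta x\big)^{-\beta}dx\ \in(-\infty,\infty].
\label{eq:W}
\end{align}
The next criterion is an instance of the mechanism studied in \cite{BL}.

\begin{lemma}
\label{lem:W}
If $R$ has negative mean, then $\alpha\in S(E_0,R)$ if and only if $W(\beta)\ge0$. $\hfill\IEEEQEDopen$
\end{lemma}

\begin{IEEEproof}
For $0\le\lambda\le\lambda_\beta$, the functional $F_\alpha$ agrees on $\mathcal E_0^+$ with
\[
L_\lambda(p)=\int\big[(r^{-1/\beta}-\lambda x)p-p^\alpha/\alpha\big]dx .
\]
The integrand has the unique pointwise minimizer $p_\lambda=(r^{-1/\beta}-\lambda x)^{-\beta}$. As $\lambda$ runs from $0$ to $\lambda_\beta$, the integral $\int xp_\lambda\,dx$ increases continuously from a negative number to $W(\beta)$. When it is finite, $p_\lambda$ is integrable, since $p_\lambda$ is bounded on a neighborhood of $[-1,0]$. So if $W(\beta)\ge0$, some $p_\lambda$ belongs to $\mathcal E_0^+$ and minimizes $F_\alpha$ there.

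If $W(\beta)<0$, take $\lambda=\lambda_\beta$. Then $p_\lambda\notin\mathcal E_0^+$, so $F_\alpha>L_\lambda(p_\lambda)$ throughout $\mathcal E_0^+$. Let $u\ge0$ satisfy $\int xu\,dx=-W(\beta)$ and be supported near a zero of $r^{-1/\beta}-\lambda x$. Then $p_\lambda+u\in\mathcal E_0^+$ and
\[
F_\alpha(p_\lambda+u)\le L_\lambda(p_\lambda)+\int(r^{-1/\beta}-\lambda x)u\,dx .
\]
The last integral tends to $0$ as the support shrinks. The infimum is thus $L_\lambda(p_\lambda)$, and it is not attained.
\end{IEEEproof}

We come to the first main result. In it, $0$-H\"older means continuous.

\begin{thm}
\label{thm:mean}
Let $0\le\gamma<1$ and $S\subset(0,1)$. The following are equivalent.

1) $S=S(E_0,R)$ for some $R$ with a positive $\gamma$-H\"older density on $[-1,1]$.

2) $S$ is a $G_\delta$ set that contains $(a,1)$ for some $a<1-\gamma$. $\hfill\IEEEQEDopen$
\end{thm}

\begin{remark}
On $(0,a]$ the existence set may consist of the irrational numbers, of a Cantor set, or of a single point. It cannot consist of the rational numbers. In the construction, the point where mass escapes travels through a Cantor set as $\alpha$ varies. A peak of $r$ in a small gap of that set then has a noticeable effect only on a short range of orders. We add peaks so as to remove a fixed fraction of the remaining error at each step, a scheme familiar from the construction of inner functions \cite{Ale}.
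\end{remark}

\begin{IEEEproof}
(a) \emph{Necessity.} The $G_\delta$ property is Lemma \ref{lem:gdelta}. If $R$ has mean zero, it is its own projection. Otherwise, by reflection, assume that the mean is negative. Scale $r$ so that $\max r=1$, and put $c=\min r$. Let $x_\beta$ attain the maximum that defines $\lambda_\beta$. Then $\lambda_\beta\le1/c$ and $x_\beta\ge c$. The functions $\lambda_\beta xr^{1/\beta}$, $\beta\ge1$, have a common modulus of continuity $\omega$, and we may take $\omega(t)=Ct^\gamma$ if $\gamma>0$. Keeping only $[x_\beta-c/2,x_\beta]$ in the positive part of (\ref{eq:W}), we get
\begin{equation}
\label{eq:Wlow}
W(\beta)\ge\frac{c^2}{2}\int_0^{c/2}\omega(t)^{-\beta}dt-1 .
\end{equation}
The right side tends to $\infty$ with $\beta$. If $\gamma>0$, it is infinite for $\beta\ge1/\gamma$ and tends to $\infty$ as $\beta\uparrow1/\gamma$. Lemma \ref{lem:W} now gives 2).

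(b) \emph{An initial prior.} Assume 2). Increasing $a$ and $\gamma$ slightly, we may take both positive. Put $b=1/(1-a)$, so that $b>1$ and $b\gamma<1$. Fix $\kappa>0$ with
\begin{equation}
\label{eq:kappa}
2\kappa^{1-b\gamma}<1,
\end{equation}
and put $\xi=\log_2(2/\kappa)>2$. Let $\mathcal C$ be the symmetric Cantor set built on $[-2,-1]$ whose $n$th generation consists of $2^n$ intervals of length $\kappa^n$. The open middle part removed from such an interval is a \emph{gap of generation $n$}. Let $\psi$ be the Cantor function of $\mathcal C$, scaled to rise from $1$ to $b$. It is H\"older on $[-2,-1]$ with exponent $1/(\xi-1)$. Set $\psi=0$ to the left of $-2$ and $\psi=b$ on $[-1,0]$. Then $\phi(v)=\int_{-2}^v\psi$ is convex and nonnegative on $(-\infty,0]$.

For a constant $A\ge1/\gamma$, to be fixed shortly, define
\begin{align*}
y_0(v)&=A\min\{1,\dist(v,\mathcal C)\}^\gamma, && v\le-1,\\
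y_0(-1+t)&=A\big(t\log^2(e^2/t)\big)^{1/b}, && 0<t\le1 .
\end{align*}
This function is $\gamma$-H\"older, and (\ref{eq:kappa}) shows that $e^{2v}y_0^{-b}$ is integrable on $(-\infty,0]$. Call $y$ \emph{admissible} if it is $\gamma$-H\"older, $0\le y\le y_0$, and $y=y_0$ outside $[-2,-1]$. An admissible $y$ defines a positive $\gamma$-H\"older prior by
\begin{align*}
r(e^v)&=e^{-\phi(v)-y(v)}, && v\le0,\\
r(x)&=e^{-A}+|x|, && -1\le x\le0 .
\end{align*}
Maximizing $xr^{1/\beta}$ is the same as maximizing $\beta v-\phi(v)-y(v)$.

Suppose $b<\beta<1/\gamma$. Since $y_0(-1+t)\ge At$, the maximum is at $v=-1$. To the right of this point the integrand of (\ref{eq:W}) is at least a constant times $y_0^{-\beta}$, which is not integrable. The bound (\ref{eq:Wlow}), which did not use the sign of the mean, covers $\beta\ge1/\gamma$. Hence
\begin{equation}
\label{eq:Winf}
W(\beta)=\infty\quad\text{for all }\beta>b .
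\end{equation}

Suppose next that $1\le\beta\le b$. The maximum is attained at any $v_\beta\in\mathcal C$ with $\psi(v_\beta)=\beta$. In particular $\lambda_\beta$ depends on neither $y$ nor $A$. With $D_\beta(v)=\int_{v_\beta}^v(\psi-\beta)\ge0$, we obtain
\begin{align*}
W(\beta)&=\int_{-\infty}^0\Phi_\beta(v,y(v))\,dv-W_-(\beta),\\
\Phi_\beta(v,y)&=e^{2v-\phi(v)-y}\Big(1-e^{-(D_\beta(v)+y)/\beta}\Big)^{-\beta}.
\end{align*}
The term $W_-$ comes from $x<0$. It is continuous and does not depend on $y$. Since $r(x)\ge|x|$ there, $W_-$ has a positive lower bound on $[1,b]$ that is independent of $A$. The function $\Phi_\beta$ is continuous in $\beta$, decreasing in $y$, and satisfies
\begin{equation}
\label{eq:dom}
\Phi_\beta(v,y)\le e^{2v-y}(1+b/y)^b .
\end{equation}
Let $W_0$ denote $W$ for $y=y_0$. By dominated convergence, $W_0$ is continuous on $[1,b]$, and its first term tends to $0$ uniformly as $A\to\infty$. Fix $A$ and $\epsilon>0$ such that $W_0<-\epsilon$ on $[1,b]$.

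(c) \emph{One generation of peaks.} We claim that there is $c_0>0$ with the following property. Given a continuous $g>0$ on $[1,b]$, for all large $n$ we can lower $y_0$ on the gaps of generation $n$, keeping the H\"older constant $A$ on $[-2,-1]$, so that $W$ increases on $[1,b]$ by a continuous function $\Delta$ with
\begin{equation}
\label{eq:step}
c_0\,g\le\Delta\le g/2 .
\end{equation}

In the proof, $c$ and $C$ denote positive constants independent of $g$, $n$ and $\beta$, and $o(1)$ is uniform in $\beta$ as $n\to\infty$. Put $\delta=(\kappa/2)^n=2^{-n\xi}$ and $\beta_j=1+(b-1)j2^{-n}$. On the $j$th interval of generation $n$, $0\le j<2^n$, the function $\psi$ rises from $\beta_j$ to $\beta_{j+1}$. At the center of this interval place a closed interval $J_j$ of length
\[
|J_j|=\eta\,g(\beta_j)\,\delta^{\beta_j},
\]
where the constant $\eta>0$ is chosen below. Let $J=\bigcup_jJ_j$, and replace $y_0$ on $[-2,-1]$ by
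\[
y=\min\{y_0,\ \delta+A\dist(\cdot,J)^\gamma\}.
\]
For large $n$, each $J_j$ is much shorter than its gap, $y=\delta$ on $J$, and $y=y_0$ outside the gaps of generation $n$. Since $y\ge\min\{y_0,\delta\}$, the increase $\Delta$ is continuous. By (\ref{eq:dom}), the old integral over these gaps and the new integral over these gaps minus $J$ are both $O(2^n\kappa^{n(1-b\gamma)})=o(1)$. Therefore
\[
\Delta(\beta)=\sum_j\int_{J_j}\Phi_\beta(v,\delta)\,dv+o(1).
\]
On $J$, the ratio of $\Phi_\beta(v,\delta)$ to $(D_\beta(v)+\delta)^{-\beta}$ lies between $c$ and $C$.

For a lower bound, take $j$ with $\beta_j\le\beta\le\beta_{j+1}$. We can choose $v_\beta$ in the $j$th interval, so $D_\beta\le(b-1)\delta$ on $J_j$. This single term is at least $c\eta g(\beta_j)\delta^{\beta_j-\beta}\ge c\eta g(\beta_j)$.

For an upper bound, let $v\in[-2,-1]$ and $d=|\psi(v)-\beta|$. By H\"older continuity, $|\psi-\beta|\ge d/2$ on an interval of length $cd^{\xi-1}$ between $v$ and $v_\beta$. Hence $D_\beta(v)\ge cd^\xi$, and on $J_j$ we have
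\[
D_\beta+\delta\ge c\,\delta\,\big(1+2^n|\beta-\beta_j|\big)^\xi .
\]
The terms with $|\beta-\beta_j|>1/n$ add up to $O(2^n\delta\,n^{b\xi})=o(1)$. For the others, $\delta^{\beta_j-\beta}\le2^\xi$ and $g(\beta_j)=g(\beta)+o(1)$. They add up to at most
\[
C\eta\,(g(\beta)+o(1))\sum_j\big(1+2^n|\beta-\beta_j|\big)^{-\xi},
\]
and the last sum is bounded. We have shown that $c\eta g-o(1)\le\Delta\le C\eta g+o(1)$, with $c$ and $C$ also independent of $\eta$. Taking $\eta=1/(4C)$ proves (\ref{eq:step}).

(d) \emph{Passage to the limit.} The numbers $\beta\in(1,b]$ with $1-1/\beta\in S$ form a set $\bigcap_{k\ge1}O_k$, with each $O_k$ open in $[1,b]$. The function
\[
T=-\epsilon\sum_{k\ge1}2^{-k}\,\mathbf 1_{[1,b]\setminus O_k}
\]
is lower semicontinuous and nonpositive, and it vanishes exactly on that set. Choose continuous functions $-\epsilon\le T_1\le T_2\le\cdots$ that converge pointwise to $T$.

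At step $k$, apply (c) with $g=T_k-W_{k-1}$ and a generation not used before, and put $W_k=W_{k-1}+\Delta$. Gaps of different generations are disjoint, so $W_k$ is the function $W$ of the modified prior. The upper bound in (\ref{eq:step}) gives $W_k<T_k\le T_{k+1}$, which lets the process continue. The sequence $W_k$ is increasing and bounded, so its increments tend to zero pointwise. The lower bound in (\ref{eq:step}) then gives $T_k-W_{k-1}\to0$, that is, $W_k\to T$.

The successive functions $y$ decrease and have a common H\"older constant. Their limit is admissible, and by monotone convergence its prior has $W=T$ on $[1,b]$. This prior has negative mean, because $\int xr\,dx<W(b)\le0$. Lemma \ref{lem:W} and (\ref{eq:Winf}) yield $S(E_0,R)=S$.
\end{IEEEproof}

For counting measure the two ranges of orders exchange roles. A variation-closed set is then closed in $\ell^\alpha$ for $\alpha<1$, but need not be for $\alpha>1$. We end the section by showing that there is no threshold in this case either. Recall that an $F_\sigma$ set is a countable union of closed sets.

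\begin{proposition}
\label{prop:large}
Let $S\subset(1,\infty)$ be an $F_\sigma$ set. On a countably infinite alphabet with counting measure, there are a prior $R$ and a variation-closed convex set $E$ such that, for every $\alpha>1$, $\inf_EI_\alpha(\cdot,R)$ is finite and is attained if and only if $\alpha\in S$. $\hfill\IEEEQEDopen$
\end{proposition}

\begin{IEEEproof}
We may assume $S\ne(1,\infty)$. Write $(1,\infty)\setminus S$ as a decreasing intersection of open subsets of $(1,\infty)$. Cover each of these by countably many compact intervals $K$, lying in open subintervals $U$ of it that form a point-finite family. List all the pairs as $(K_i,U_i)$. A point of $S$ lies in only finitely many $U_i$. Any other point of $(1,\infty)$ lies in infinitely many $K_i$. Put $x=2^{-1/(\alpha-1)}$, an increasing function of $\alpha$. Choose a quadratic $\pi_i(x)=\sum_{j=0}^2a_{ij}x^j$ that is at least $2$ for $\alpha\in K_i$ and nonpositive for $\alpha\notin U_i$.

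The alphabet is a union of blocks. Block $i$ has four groups of letters, of sizes $1,2,4$ and $N_i$. Let $r=\epsilon_i:=2^{-i}/3$ on one letter of each of the first three groups, and $r=0$ elsewhere. Let $E$ consist of the probability measures that, in each block, take constant values $p_0,p_1,p_2,z$ on the four groups and satisfy
\begin{equation}
\label{eq:block}
N_iz\ge\epsilon_i^{-1}(a_{i0}p_0+a_{i1}p_1+a_{i2}p_2).
\end{equation}
This set is convex and variation-closed, and it has members that are not singular with respect to $R$. The functional $F_\alpha$ is a sum over blocks, each of which has a unique minimizer. A member of $\mathcal E^+$ may be altered in one block at a time. So the infimum on $\mathcal E^+$ is attained exactly when the block minimizers have finite total mass.

Without (\ref{eq:block}), the minimizer in block $i$ is $p_j=\epsilon_ix^j$, $z=0$. It has mass at most $7\epsilon_i$, and it satisfies (\ref{eq:block}) when $\alpha\notin U_i$. When $\alpha\in K_i$, it can be made feasible at the extra cost $N_i^{1-\alpha}\pi_i(x)^\alpha/\alpha$, which tends to $0$ as $N_i\to\infty$. By strict convexity and compactness, the optimal $p_j$ then tend to $\epsilon_ix^j$, uniformly on $K_i$. For $N_i$ large, (\ref{eq:block}) therefore forces the block to have mass at least $1$ for all $\alpha\in K_i$. The total mass is finite precisely for $\alpha\in S$.
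\end{IEEEproof}

\section{R\'enyi entropy maximization}
\label{sec:renyi}

In this section $\mu$ is Lebesgue measure on $[0,1]$ and $r=1$. Then $-I_\alpha(P,R)$ is the R\'enyi entropy of $P$, and $m(\alpha)$ is the total mass of the limit $q_\alpha$ of entropy-maximizing sequences. We consider nonempty linear families
\begin{equation}
\label{eq:lin}
E=\Big\{P\ll\mu:\int f_i\,dP=0,\ 1\le i\le k\Big\},
\end{equation}
where the $f_i$ are bounded and measurable.

Countable mixtures of members of $E$ belong to $E$, so some member has a support that essentially contains all the others. Restrict $\mu$ to this support and discard linearly dependent constraints. This does not alter $m$, and afterwards no nontrivial combination $\lambda\cdot f$ is nonnegative almost everywhere. Consequently
\[
K=\{\ell=1+\lambda\cdot f:\ \ell\ge0\text{ a.e.}\}
\]
is a compact convex set with the constant $1$ in its interior. Put $s=\alpha/(1-\alpha)$ and $Z_s(\ell)=\int\ell^{-s}d\mu$. The following duality is of a standard kind \cite{BL}, \cite{CM}. We prove it in the form needed.

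\begin{lemma}
\label{lem:dual}
For each $s>0$ there is exactly one $\ell=\ell_s\in K$ such that $\ell^{-s-1}$ is integrable and
\begin{equation}
\label{eq:VI}
\int\ell^{-s-1}(\ell'-\ell)\,d\mu\le0\quad\text{for all }\ell'\in K .
\end{equation}
It minimizes $Z_s$ on $K$, and $m(\alpha)=Z_{s+1}(\ell_s)/Z_s(\ell_s)$. If $\ell_s$ is interior to $K$, then $m(\alpha)=1$. $\hfill\IEEEQEDopen$
\end{lemma}

\begin{IEEEproof}
The function $Z_s$ is lower semicontinuous, and strictly convex where finite, so it has a unique minimizer $\ell_s$. Differentiating toward an interior point $\ell'$, by monotone convergence, gives $\int\ell_s^{-s-1}\ell'\,d\mu\le Z_s(\ell_s)$. The choice $\ell'=1$ gives integrability, and (\ref{eq:VI}) follows on all of $K$ by continuity. Conversely, (\ref{eq:VI}) implies minimality by convexity. If $\ell_s$ is interior, equality holds in (\ref{eq:VI}), and $\ell'=1$ gives $Z_{s+1}(\ell_s)=Z_s(\ell_s)$.

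It remains to identify $q=\ell_s^{-s-1}/Z_s(\ell_s)$ with $q_\alpha$. Consider the convex cone of vectors $\int(1,f)u\,d\mu$ with $0\le u\in L^1(\mu)$. Its dual cone is generated by $K$. So $(1,0)$ is in its interior and, by (\ref{eq:VI}), $(1,0)-\int(1,f)q\,d\mu$ is in its closure. A proper convex combination of these two vectors lies in the cone. For each $\epsilon\in(0,1)$ there is thus $u\ge0$ with $(1-\epsilon)q+u\in\mathcal E$. This proves $\int q_\alpha^\alpha d\mu\ge\int q^\alpha d\mu$.

On the other hand, $q^{\alpha-1}$ is a multiple of $\ell_s$, and Fatou's lemma gives $\int q_\alpha\ell_s\,d\mu\le1=\int q\,\ell_s\,d\mu$. Integrate the inequality $q_\alpha^\alpha\le q^\alpha+\alpha q^{\alpha-1}(q_\alpha-q)$, which is strict where $q_\alpha\ne q$, to conclude that $q_\alpha=q$.
\end{IEEEproof}

\begin{thm}
\label{thm:renyi}
For the uniform prior on $[0,1]$, the following are true.

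1) (\emph{Finitely many constraints}) For every family (\ref{eq:lin}), the retained mass $m$ is lower semicontinuous, is bounded away from $0$, and equals $1$ on some interval $(a,1)$.

2) (\emph{One constraint}) If $k=1$, the existence set is an interval.

3) (\emph{Two constraints}) Every function $m:(0,1)\to(0,1]$ with the three properties in 1) is the retained mass of a family (\ref{eq:lin}) with $k=2$ and $f_1,f_2$ continuous. In particular, the existence sets for $k=2$ are exactly the $G_\delta$ sets that contain some interval $(a,1)$.

4) (\emph{Countably many constraints}) Every $G_\delta$ subset of $(0,1)$ is the existence set of a nonempty family defined by countably many bounded linear constraints. $\hfill\IEEEQEDopen$
\end{thm}

\begin{IEEEproof}
1) Lower semicontinuity is in Lemma \ref{lem:gdelta}. Lemma \ref{lem:dual} gives $m(\alpha)\ge1/\max_{\ell\in K}\|\ell\|_\infty$. Each $\ell\in\partial K$ has essential infimum $0$. The continuous function $\ell\mapsto\int(1/2-\ell)_+d\mu$ is therefore bounded away from $0$ on $\partial K$, and so $Z_s\ge c2^s$ there. For large $s$ this exceeds $Z_s(1)$, and $\ell_s$ is interior.

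2) Suppose $m(\alpha)<1$. Then $K$ is a segment, $\ell=\ell_s$ is an endpoint, and $Z_{s+1}(\ell)<Z_s(\ell)$. Since $\log Z_s(\ell)$ is convex in $s$, the same strict inequality holds at every $s'\in(0,s)$. It is (\ref{eq:VI}) for $\ell'=1$, and it implies (\ref{eq:VI}) for all $\ell'$, because $\ell'-\ell$ is a nonnegative multiple of $1-\ell$. Hence $\ell_{s'}=\ell$, and $m<1$ at all smaller orders.

3) The construction is in the Appendix. For the last assertion, write $S=\bigcap_{j\ge1}O_j$ with $O_j$ open, and take $m=1-\sum_j2^{-j-1}\mathbf 1_{(0,1)\setminus O_j}$.

4) Given a $G_\delta$ set $S$, use 3) to find families $E_n$ with existence sets $S\cup(1-1/n,1)$. Partition $[0,1]$ into intervals of lengths $2^{-n}$, $n\ge1$. Require that the restriction of $p$ to the $n$th interval, after an affine change of variable onto $[0,1]$, be a density $p_n\in\mathcal E_n$. These are countably many bounded linear constraints, and $\int p^\alpha=\sum_n2^{-n}\int p_n^\alpha$. The supremum is attained if and only if it is attained for every $n$, that is, if and only if $\alpha\in S$.
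\end{IEEEproof}

\section{Summary}
\label{sec:sum}

We asked how much of the existence theorem for $I_\alpha$-projections survives when closure in $L^\alpha$ is replaced by closure in total variation. For $\alpha<1$, a finite dominating measure, and a prior density bounded away from $0$ and $\infty$, the set of good orders is a $G_\delta$ set and is otherwise arbitrary. We found the exact class of such sets for a mean constraint at each H\"older exponent $\gamma<1$ of the prior, and for R\'enyi entropy maximization under any finite number $k\ge2$ of bounded constraints. For $\alpha>1$ on a countable alphabet we showed that all $F_\sigma$ sets occur, but we have not characterized the sets that do. We also leave open how smooth the two constraint functions in Theorem \ref{thm:renyi} can be made.

\appendices
\section{Proof of Theorem \ref{thm:renyi}, statement 3)}

By Lemma \ref{lem:dual}, the retained mass depends only on the law $\nu$ of $(f_1,f_2+1)$, and it is unchanged if $\nu$ is multiplied by a constant. We first construct $\nu$ as a finite measure, and produce $f_1,f_2$ at the end.

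Regard the given $m$ as a function of $s=\alpha/(1-\alpha)$. Put $\epsilon_0=\inf m$, and choose $a>0$ such that $m(s)=1$ for $s>a$. Define $\tilde m$ on $\mathbb R$ to be $\epsilon_0$ for $s\le0$, $m(s)$ for $0<s\le a$, and $3$ for $s>a$. It is lower semicontinuous. Choose $N\ge2$ large and then $w\in(0,1]$ small, so that
\[
M_*(s):=\frac{N^{-s-1}+w2^{s+1}}{N^{-s}+w2^s}\le\frac1N+2w(2N)^s<\frac{\epsilon_0}2
\]
for $s\le a$. As $M_*<2$ everywhere, we have $M_*+\epsilon_0/2\le\tilde m$. Hence there are continuous functions
\[
M_*<m_1<m_2<\cdots,\qquad m_n\to\tilde m\ \text{ pointwise}.
\]

\emph{(a) Optimality conditions.} Let
\[
B=\{(t,u):t^2\le u\le N+1\},\qquad o=(0,1).
\]
The final measure will have support $B$, and the constraint is that the mean be $o$. Accordingly, $K$ now denotes the set of affine functions that are nonnegative on $B$ and equal to $1$ at $o$. For a finite measure $\nu$ on $B$, let $\mathcal T(\nu)$ be the set of pairs $(s,\ell)\in[0,\infty)\times\partial K$ for which $\ell^{-s-1}$ is $\nu$-integrable and (\ref{eq:VI}) holds with $\nu$ in place of $\mu$.

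For $|\theta|<1/2$ define the affine functions
\begin{align*}
k_\theta&=u-2\theta t+\theta^2=(t-\theta)^2+(u-t^2),\\
g_\theta&=(1-\theta^2)t+\theta(u-1)=(1+\theta^2)(t-\theta)+\theta k_\theta,
\end{align*}
and $\ell^\theta=k_\theta/(1+\theta^2)$. Near $\ell^0=u$, the boundary $\partial K$ consists of the functions $\ell^\theta$, and we identify $(s,\ell^\theta)$ with $(s,\theta)$. Put
\begin{gather*}
Z_\nu(s,\theta)=\int(\ell^\theta)^{-s}d\nu,\qquad
G_\nu(s,\theta)=\int k_\theta^{-s-1}g_\theta\,d\nu,\\
M_\nu(s,\theta)=Z_\nu(s+1,\theta)/Z_\nu(s,\theta).
\end{gather*}
For $s\ge0$ with $Z_\nu(s+1,\theta)<\infty$, we claim that
\begin{equation}
\label{eq:kkt}
(s,\theta)\in\mathcal T(\nu)\iff G_\nu(s,\theta)=0,\ \ M_\nu(s,\theta)\le1 .
\end{equation}
Indeed, (\ref{eq:VI}) says that the linear functional
\[
\Lambda(\ell)=\ell(o)Z_\nu(s,\theta)-\int(\ell^\theta)^{-s-1}\ell\,d\nu
\]
is nonnegative on the affine functions that are nonnegative on $B$. We always have $\Lambda(k_\theta)=0$. The right side of (\ref{eq:kkt}) says that $\Lambda(g_\theta)=0$ and $\Lambda(1)\ge0$. If (\ref{eq:VI}) holds, then $\theta'\mapsto\Lambda(k_{\theta'})$ has a minimum at $\theta$. So $\Lambda(t-\theta)=0$, and both conditions follow. Conversely, $k_\theta$ and $g_\theta$ span the affine functions that vanish at $(\theta,\theta^2)\in B$. The two conditions thus make $\Lambda$ a nonnegative multiple of evaluation at this point.

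\emph{(b) A symmetric measure.} Let $\nu_*$ have mass $1$ at $(0,N)$ and mass $w/2$ at each of $(\pm\frac12,\frac12)$. Then $M_{\nu_*}(s,0)=M_*(s)$. Every measure $\nu$ considered below satisfies $\nu\ge\nu_*$ and $\nu(B)\le3$.

The point $o$ is interior to the triangle spanned by the three atoms. By compactness there is $c<1$ such that each $\ell\in\partial K$ is at most $c$ at one of them. If $(s,\ell)\in\mathcal T(\nu)$, then (\ref{eq:VI}) with $\ell'=1$ and convexity give $(w/2)c^{-s}\le\int\ell^{-s}d\nu\le3$. Thus $s\le s_*$ for a constant $s_*$, which we take to be at least $a$.

We need the following stability property. \emph{Let $\bar\nu$ be finitely supported in the interior of $B$. Any given neighborhood of $\mathcal T(\bar\nu)$ contains $\mathcal T(\nu)$, provided $\nu\ge\bar\nu$ and $(\nu-\bar\nu)(B)$ is small enough.} To see this, let $(s_j,\ell_j)\in\mathcal T(\nu_j)$ converge to $(s,\ell)$, where $\nu_j\ge\bar\nu$ and $(\nu_j-\bar\nu)(B)\to0$. For $\ell'$ interior to $K$,
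\[
\ell_j^{-s_j-1}(\ell'-\ell_j)\ge-\big(\textstyle\min_B\ell'\big)^{-s_j}.
\]
Hence the integral of the left side against $\bar\nu$ is at most $o(1)$. Since $\ell>0$ at the atoms of $\bar\nu$, we may pass to the limit, and then extend to all $\ell'\in K$ by continuity. So $(s,\ell)\in\mathcal T(\bar\nu)$, and compactness of $[0,s_*]\times\partial K$ finishes the argument.

Next we show that
\begin{equation}
\label{eq:axis}
\mathcal T(\nu_*)\subset[0,s_*]\times\{\ell^0\}.
\end{equation}
If $(s,\ell)\in\mathcal T(\nu_*)$, the same is true of the reflection $\tilde\ell(t,u)=\ell(-t,u)$. Adding the two inequalities (\ref{eq:VI}) gives $\int(\ell^{-s-1}-\tilde\ell^{-s-1})(\tilde\ell-\ell)\,d\nu_*\le0$, which forces $\ell=\tilde\ell$. So $\ell=1+\lambda(u-1)$, where $\lambda=1$ or $\lambda=-1/N$. Moreover
\[
\int(1-\ell)\,d\nu_*\le\int\ell^{-s-1}(1-\ell)\,d\nu_*\le0 .
\]
Since $\int(u-1)\,d\nu_*>0$, we conclude that $\lambda=1$.

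\emph{(c) Making the point of contact move.} By symmetry, $G_{\nu_*}(s,\theta)=\theta V(s,\theta)$ with $V$ smooth. Differentiation gives
\[
V(s,0)=(N-1)N^{-s-1}+w2^{s+1}(s+\tfrac12),
\]
which is positive on $I=[-\frac14,s_*+1]$. Let $\nu_0$ be $\nu_*$ plus an atom of mass $\epsilon$ at $z=(-\zeta,2\zeta^2)$, where $\zeta>0$ is small. For small $|\theta|$ we have $g_\theta(z)<0$, and $G_{\nu_0}$ is a positive smooth multiple of $\theta\,\Gamma(s,\theta)-\epsilon$, where
\[
\Gamma(s,\theta)=V(s,\theta)\,k_\theta(z)^{s+1}/|g_\theta(z)| .
\]
Fix $\zeta$ so small that $\partial_s\log\Gamma(s,0)=\partial_s\log V(s,0)+\log(2\zeta^2)$ is negative on $I$. Then fix $\theta_*\in(0,\frac12)$ such that $g_\theta(z)<0$, $\Gamma>0$, $\partial_s\Gamma<0$ and $\partial_\theta(\theta\Gamma)>0$ on $I\times[-\theta_*,\theta_*]$.

For small $\epsilon$, the zero set of $G_{\nu_0}$ in this rectangle is the graph of a smooth function $\theta_0(s)>0$ with $\theta_0'>0$. On this graph $\partial_sG_{\nu_0}<0$. As $\epsilon\to0$, $\theta_0$ tends to $0$ uniformly, so we can also ensure that $M_{\nu_0}(s,\theta)<m_1(s)$ there. By stability, (\ref{eq:axis}) and (\ref{eq:kkt}), we can further ensure that $\mathcal T(\nu_0)$ lies on the part of the graph over $[0,s_*]$. Fix such an $\epsilon<1/2$.

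Let $J=\theta_0(I)$, let $\sigma_0:J\to I$ be the inverse of $\theta_0$, and let
\[
\Sigma=\{(s,\theta):\theta\in J,\ |s-\sigma_0(\theta)|\le d\}.
\]
Here $d\in(0,\frac18]$ is so small that $\partial_sG_{\nu_0}<0$ and $M_{\nu_0}<m_1$ throughout $\Sigma$. Note that $\Sigma$ is a neighborhood of $\mathcal T(\nu_0)$, and that $s\ge-\frac38$ on $\Sigma$.

Call a finite measure $\tau$ on $B$ \emph{tame} if every negative power of $u-t^2$ is $\tau$-integrable. Since $k_\theta\ge u-t^2$, the functions $Z_\tau$ and $G_\tau$ are then smooth. Put
\[
\|\tau\|=\tau(B)+\sup_{(s,\theta)\in\Sigma}\int k_\theta^{-s-1/2}\big(1+|\log k_\theta|\big)d\tau .
\]
Because $k_\theta$ is bounded and $|g_\theta|\le Ck_\theta^{1/2}$ on $B$, each of $Z_\tau$, $|G_\tau|$ and $|\partial_sG_\tau|$ is at most $C\|\tau\|$ on $\Sigma$. There are therefore $\eta\in(0,\frac12)$ and $c>0$ such that the following hold for every finite or infinite sum $\nu=\nu_0+\sum_n\tau_n$ with tame $\tau_n$ and $\sum_n\|\tau_n\|\le\eta$:
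\begin{itemize}
\item $\mathcal T(\nu)\subset\Sigma$, and $Z_\nu$ is finite on $\Sigma$;
\item $\partial_sG_\nu\le-c$ on $\Sigma$, and $G_\nu$ has opposite signs at $s=\sigma_0(\theta)\pm d$.
\end{itemize}
The zero set of $G_\nu$ in $\Sigma$ is then the graph of a continuous function $s=\sigma_\nu(\theta)$, $\theta\in J$. This function is smooth if the sum is finite. Adding further terms of total norm $\eta'$ moves it by at most $C\eta'$.

\emph{(d) One layer.} Let $\sigma$ be a smooth function on $J$ whose graph lies in $\Sigma$, and let $h\ge0$ be continuous on $J$. Extend both continuously to $[-1,1]$ by constants. For small $\delta>0$, let $\tau^\delta$ be the image of the measure $h(t)\delta^{\sigma(t)+1/2}dt$ on $[-1,1]$ under $t\mapsto(t,t^2+\delta)$. It is tame. Write $L=\log(1/\delta)$. We claim that, as $\delta\to0$,
\begin{align}
\|\tau^\delta\|&=O(\delta^{1/9}),\label{eq:small}\\
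Z_{\tau^\delta}(s+1,\theta)&=h(\theta)\,\chi(s,\theta)+o(1),\label{eq:mass}
\end{align}
where
\[
\chi(s,\theta)=(1+\theta^2)^{s+1}\int_{\mathbb R}(1+v^2)^{-s-1}dv,
\]
and (\ref{eq:mass}) holds uniformly over those $(s,\theta)\in\Sigma$ with $|s-\sigma(\theta)|\le L^{-2}$.

On the layer, $k_\theta=(t-\theta)^2+\delta$. The total mass is $O(\delta^{1/8})$, since $\sigma\ge-\frac38$. Where $|t-\theta|>L^{-2}$, all the integrands concerned are bounded by a fixed power of $L$, so this region contributes $O(\delta^{1/9})$. Where $|t-\theta|\le L^{-2}$, we have $\delta^{\sigma(t)-\sigma(\theta)}\to1$ uniformly, because $\sigma$ is Lipschitz. There $k_\theta\le1$, and since $s\le\sigma(\theta)+\frac14$ on $\Sigma$,
\[
k_\theta^{-s-1/2}\le k_\theta^{-\sigma(\theta)-3/4}\le\delta^{-\sigma(\theta)-3/8}\,|t-\theta|^{-3/4}.
\]
This region thus contributes $O(L\delta^{1/8})$ to the norm, which proves (\ref{eq:small}). In the same region, the substitution $t=\theta+\delta^{1/2}v$ turns the integral in (\ref{eq:mass}) into
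\[
(1+\theta^2)^{s+1}\int_{|v|\le L^{-2}\delta^{-1/2}}\frac{h(t)\,\delta^{\sigma(t)-s}}{(1+v^2)^{s+1}}\,dv .
\]
The numerator tends uniformly to $h(\theta)$, and $(1+v^2)^{-s-1}\le(1+v^2)^{-5/8}$ is integrable. This proves (\ref{eq:mass}).

\emph{(e) Iteration.} We build $\nu_n=\nu_0+\tau_1+\cdots+\tau_n$ with $\|\tau_n\|\le2^{-n}\eta$. Writing $\sigma_n=\sigma_{\nu_n}$, we also build compact sets $\Sigma=\Sigma_1\supset\Sigma_2\supset\cdots$ such that $\Sigma_n$ is a neighborhood in $\Sigma$ of the graph of $\sigma_n$, and
\begin{equation}
\label{eq:sandwich}
m_{n-1}(s)<M_{\nu_n}(s,\theta)<m_n(s)\quad\text{on }\Sigma_n .
\end{equation}
The left inequality is omitted for $n=1$.

Let $\tau_1$ be a small multiple of $\exp(-1/(u-t^2))\,dt\,du$ on $B$. It is tame and has support $B$, and (\ref{eq:sandwich}) holds if the multiple is small enough. Given $\nu_n$, apply (d) with $\sigma=\sigma_n$ and with the positive function $h$ defined by
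\[
h(\theta)\chi(s,\theta)=\frac{m_n(s)+m_{n+1}(s)}2\,Z_{\nu_n}(s,\theta)-Z_{\nu_n}(s+1,\theta)
\]
at $s=\sigma_n(\theta)$. Take $\tau_{n+1}=\tau^\delta$. By (\ref{eq:small}), $\sigma_{n+1}-\sigma_n=O(\delta^{1/9})=o(L^{-2})$. So (\ref{eq:mass}) applies on the graph of $\sigma_{n+1}$, while $Z_{\tau^\delta}(s,\theta)\to0$ there. Consequently $M_{\nu_{n+1}}-(m_n+m_{n+1})/2\to0$ uniformly on that graph. For small $\delta$, the graph lies in the relative interior of $\Sigma_n$, and (\ref{eq:sandwich}) holds on it with $n+1$ in place of $n$. Continuity then provides $\Sigma_{n+1}$.

Let $\nu=\nu_0+\sum_n\tau_n$ and $\sigma=\sigma_\nu=\lim_n\sigma_n$. The graph of $\sigma$ lies in every $\Sigma_n$. Monotone convergence in (\ref{eq:sandwich}) gives
\begin{equation}
\label{eq:final}
M_\nu(\sigma(\theta),\theta)=\tilde m(\sigma(\theta)),\qquad\theta\in J .
\end{equation}

Suppose $0<s\le a$. As $\sigma$ is continuous and within $\frac18$ of $\sigma_0$, there is $\theta\in J$ with $\sigma(\theta)=s$. By (\ref{eq:final}) and (\ref{eq:kkt}), $\ell_s=\ell^\theta$. Lemma \ref{lem:dual} shows that the retained mass is $\tilde m(s)=m(s)$.

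Suppose $s>a$. If $\ell_s$ were on $\partial K$, then $(s,\ell_s)$ would belong to $\mathcal T(\nu)\subset\Sigma$. By (\ref{eq:kkt}) it would lie on the graph of $\sigma$ and have $M_\nu\le1$, whereas (\ref{eq:final}) gives $M_\nu=3$. So $\ell_s$ is interior, and the retained mass is $1=m(s)$.

\emph{(f) Continuous constraint functions.} Normalize $\nu$. It remains to write it as the image of Lebesgue measure under a continuous map $[0,1]\to B$. Results of this kind are classical \cite{Sch}, and our case has a short proof. Let $\pi:[0,1]\to B$ be Hilbert's curve followed by a homeomorphism of the square onto $B$. List the nondegenerate closed subintervals of $[0,1]$ with rational endpoints as $I_1,I_2,\ldots$. Each $\pi(I_j)$ has nonempty interior, hence positive $\nu$-measure. Draw $x$ from $\nu$, draw $j$ with probability proportional to $2^{-j}\mathbf 1_{\pi(I_j)}(x)$, and take the least point of $I_j\cap\pi^{-1}(x)$. The law of this point charges every interval, so its quantile function $Q$ is continuous. The map $(f_1,f_2+1)=\pi\circ Q$ is continuous and has law $\nu$. $\hfill\IEEEQEDclosed$

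\end{document}
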